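\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{\bf{Remark}}

\newcommand{\ConvFDD}{\overset{f.d.d.}{\longrightarrow}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{A tail threshold for tightness of multilinear polynomial-form processes with short memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tightness of the normalized partial sums of
\[
X(n)=\sum_{1\le i_1<\ldots<i_k<\infty}a_{i_1}\ldots a_{i_k}\epsilon_{n-i_1}\ldots\epsilon_{n-i_k},\qquad k\ge2,
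\]
where the $\epsilon_i$ are i.i.d.\ with mean $0$ and variance $1$. Do absolutely summable covariances imply Donsker's theorem? We show that they do not, in any order $k\ge 2$. Let $\Psi_k(x)=x^2(\log x)^{1+1/k}\Prob(|\epsilon_0|>x)$. If $\Psi_k(x)\to\infty$, then for every $d>\frac12(1-\frac1k)$ there is a filter with $|a_i|\le i^{d-1}$ such that the covariances are absolutely summable, the finite-dimensional distributions converge to those of a non-degenerate Brownian motion, and tightness fails. Neither exponent can be improved. For $d<\frac12(1-\frac1k)$, finite variance suffices. If $\Psi_k$ is bounded, Donsker's theorem holds for every filter whose transfer function lies in the Lorentz space $L^{2k/(k-1),2k}$, a class which contains our examples. For $k=2$ this class consists of all filters with absolutely summable covariances.
\end{abstract}

\noindent\textbf{2020 AMS Classification:} 60F17, 60G10, 42B25

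\section{Introduction}

Let $\{\epsilon_i\}_{i\in\Z}$ be i.i.d.\ with mean $0$ and variance $1$. By a \emph{filter} we mean a real sequence $a=\{a_i\}\in\ell^2$ with $a_i=0$ for $i\le0$. It generates the linear process $\sum_i a_i\epsilon_{n-i}$, whose autocovariance is $r(n)=\sum_ia_ia_{i+n}$. For each $k\ge2$ it also generates the \emph{multilinear polynomial-form process}, or \emph{discrete-chaos process}, of order $k$:
\begin{equation}\label{eq:X}
X(n)=\sum_{1\le i_1<\ldots<i_k<\infty}a_{i_1}\ldots a_{i_k}\epsilon_{n-i_1}\ldots\epsilon_{n-i_k}.
\end{equation}
This is the counterpart, for general noise, of the $k$-th Hermite polynomial of a stationary Gaussian sequence. Suppose that the autocovariance $\gamma(n)$ of $X(n)$ is absolutely summable, and set
\[
S_m=\sum_{n=1}^mX(n),\qquad Y_N(t)=\frac{S_{[Nt]}}{\sqrt N},\qquad \sigma^2=\sum_{n\in\Z}\gamma(n).
\]
The expected limit theorem is
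\begin{equation}\label{eq:FCLT}
Y_N\Rightarrow\sigma B\quad\text{in }D[0,1],
\end{equation}
where $B$ is a standard Brownian motion and $D[0,1]$ carries the uniform metric.

Bai and Taqqu \citep{BT13} found the joint limits of such partial sums for several filters acting on the same noise. Their short-range dependent (SRD) components satisfy $|a_i|\le ci^{d-1}$ with
\[
d<d_k:=\frac12\Big(1-\frac1k\Big).
\]
Finite variance is enough for their finite-dimensional results. For tightness in order $k\ge2$ they assume a finite filter, or Gaussian noise, or a summable filter together with five moments \citep[Theorem 3.8]{BT13}, and they point out that dependence and moments both play a part. They later obtained tightness for SRD discrete chaos under a moment of order $2+\delta$ \citep[Theorem 6.4]{BT14}. This raises the question of how far the assumptions on the filter and on the noise can be weakened. In particular, are finite variance and summable covariances enough?

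For nonlinear functions of a Gaussian sequence, that is, in the setting of Breuer and Major \citep{BM}, the corresponding question has a positive answer. Nourdin and Nualart \citep{NN} proved tightness under $2+\delta$ moments. After work of Mansanarez, Poly and Zheng \citep{MPZ}, the extra moment was removed by Milesis and Zheng \citep{MZ} and by Ben Hariz \citep{BH}. For linear processes, Wu and Woodroofe \citep{WW} and Merlev\`ede and Peligrad \citep{MP} have examples in which the central limit theorem holds and its functional version fails, with a variance that is not asymptotically linear.

We show that for (\ref{eq:X}) the answer is negative in every order $k\ge2$, even with $\sigma>0$, and that it becomes negative as soon as $d>d_k$. The relevant quantity for the noise is
\[
\Psi_k(x)=x^2(\log x)^{1+1/k}\,\Prob(|\epsilon_0|>x),\qquad x\ge2 .
\]
We work with a class of filters defined by a spectral condition. It contains the SRD filters of \citep{BT13}, all its members have summable covariances, and for $k=2$ it is exactly the class of filters with summable covariances. If $\Psi_k(x)\to\infty$, then tightness fails for some filter of the class. If $\Psi_k$ is bounded, then (\ref{eq:FCLT}) holds for all of them. The critical tail thus depends on the order of the chaos, and it is heavier than any tail with $2+\delta$ moments.

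The counterexample rests on filters for which $k$ large innovations produce a short excursion of the partial sums, with the full logarithmic loss of the Rademacher--Menshov inequality. The way this logarithm arises is adapted from Demeter's example for the maximal directional Hilbert transform \citep{Dem}, which Karagulyan \citep{Kar} used for rearranged trigonometric series. Our task is to realize it by products of translates of fixed sequences while keeping the covariances summable. The positive result combines chaining with Rubio de Francia's inequality \citep{RdF}.

Section \ref{sec:pre} introduces the classes of filters and recalls the tools we need. Section \ref{sec:res} states the results, and Section \ref{sec:proof} contains their proofs.

\section{Preliminaries}\label{sec:pre}

Throughout, $k\ge2$ is fixed, and
\[
k'=\frac{k}{k-1},\qquad p=2k'=\frac1{d_k}.
\]
The letters $c,C$ denote positive constants, which may depend on $k$, on $d$ and on the law of $\epsilon_0$. An interval of indices is a set of consecutive integers.

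The circle carries normalized Lebesgue measure. If $F^*$ is the decreasing rearrangement of $|F|$, the Lorentz space $L^{q,s}$, $1<q,s<\infty$, is defined by the finiteness of
\[
\Big(\int_0^1\big(x^{1/q}F^*(x)\big)^s\,\frac{dx}{x}\Big)^{1/s}.
\]
This expression is equivalent to a rearrangement-invariant norm, which we denote by $\|F\|_{q,s}$. We have $L^{q,q}=L^q\subset L^{q,s}$ for $s\ge q$. We refer to \citep{BS} for these facts, for H\"older's inequality in Lorentz spaces, and for real interpolation. The Hardy--Littlewood--Paley inequalities for Fourier coefficients read
\begin{equation}\label{eq:HL}
\|\hat F\|_{\ell^k}\le C\|F\|_{k',k},\qquad \|F\|_{k,k'}\le C\|\hat F\|_{\ell^{k'}}.
\end{equation}
For $k=2$ they are Parseval's identity. For $k\ge3$ they follow by interpolating it with the bounds $L^1\to\ell^\infty$ and $\ell^1\to L^\infty$.

For a sequence $a\in\ell^2(\Z)$ with transfer function $A(\theta)=\sum_na_ne^{\ii n\theta}$, put
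\[
\|a\|_*=\|A\|_{p,2k},\qquad\text{so that}\qquad \|a\|_*^{2k}\asymp\int_0^1A^*(x)^{2k}x^{k-2}\,dx .
\]
This norm is unchanged by shifts and by complex conjugation of $a$. Since $p>2$, we have $\|a\|_{\ell^2}\le C\|a\|_*$. For real $a$, the $r(n)$ are the Fourier coefficients of $|A|^2$, so (\ref{eq:HL}) gives
\begin{equation}\label{eq:r}
\|r\|_{\ell^k}\le C\|a\|_*^2 .
\end{equation}

\begin{Def}\label{Def:SRD}
The process (\ref{eq:X}), or its filter, is called
\begin{enumerate}[(a)]
\item \emph{power SRD} if $|a_i|\le ci^{d-1}$, $i\ge1$, for some $c>0$ and some $d<d_k$;
\item \emph{spectrally SRD} if $\|a\|_*<\infty$.
\end{enumerate}
\end{Def}

Condition (a), together with $\sigma>0$, is the definition of SRD in \citep{BT13}.

\begin{Pro}\label{Pro:classes}
A power SRD process is spectrally SRD, and a spectrally SRD process satisfies $\sum_n|\gamma(n)|<\infty$. If $k=2$, then $X(n)$ is spectrally SRD if and only if $\sum_n|\gamma(n)|<\infty$.
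\end{Pro}
\begin{proof}
A power SRD filter lies in $\ell^{p/(p-1)}$, because $d<1/p$. By the Hausdorff--Young inequality, $A\in L^p\subset L^{p,2k}$.

Next, $\gamma(n)$ is the $k$-th elementary symmetric function of the numbers $a_ia_{i+n}$, $i\ge1$, whose absolute sum is at most $\|a\|_{\ell^2}^2$. Express it through power sums. Every term of $k!\gamma(n)$ other than $r(n)^k$ contains a power sum of degree at least $2$. Hence
\[
|k!\gamma(n)-r(n)^k|\le C\|a\|_{\ell^2}^{2k-4}\sum_ia_i^2a_{i+n}^2 ,
\]
and the right-hand side is summable in $n$. So $\gamma\in\ell^1$ if and only if $r\in\ell^k$. It remains to use (\ref{eq:r}) and, for $k=2$, the identity $\sum_nr(n)^2=\|A\|_{L^4}^4$.
\end{proof}

We shall use a multilinear version of $S_m$. For filters $a^1,\ldots,a^k$, let
\[
Q_m(a^1,\ldots,a^k)=\sum_{n=1}^m\ \sum_{i_1,\ldots,i_k\ \mathrm{distinct}}\ \prod_{j=1}^ka^j_{n-i_j}\epsilon_{i_j},
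\]
so that $k!S_m=Q_m(a,\ldots,a)$. Write $r_j(n)=\sum_ia^j_ia^j_{i+n}$. By orthogonality, H\"older's inequality and (\ref{eq:r}),
\begin{equation}\label{eq:L2}
\E Q_m^2\le k!\sum_{n,n'=1}^m\prod_{j=1}^kr_j(n-n')\le Cm\prod_{j=1}^k\|a^j\|_*^2 .
\end{equation}
For two spectrally SRD filters $a$ and $b$, the difference $k!(S_m(a)-S_m(b))$ is a sum of $k$ forms $Q_m$, each with one argument equal to $a-b$. Since $\sigma=\lim_NN^{-1/2}\|S_N\|_{L^2(\Omega)}$, it follows that
\begin{equation}\label{eq:sigma}
|\sigma(a)-\sigma(b)|\le\sup_{m\ge1}\frac{\|S_m(a)-S_m(b)\|_{L^2(\Omega)}}{\sqrt m}\le C\|a-b\|_*\big(\|a\|_*+\|b\|_*\big)^{k-1}.
\end{equation}

We end this section with two known theorems. Let $\mathcal F_n$ be the $\sigma$-field generated by $\{\epsilon_i,\ i\le n\}$.

\begin{Thm}[Hannan \citep{Han}; see also \citep{DMV}]\label{Thm:Hannan}
Let $X(n)=g(\epsilon_n,\epsilon_{n-1},\ldots)$ be centered and square integrable. If
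\[
\sum_{n\ge0}\big\|\E(X(n)|\mathcal F_0)-\E(X(n)|\mathcal F_{-1})\big\|_{L^2(\Omega)}<\infty,
\]
then its covariances are absolutely summable and (\ref{eq:FCLT}) holds.
\end{Thm}

For an interval $I$, let $\Pi_I$ be the projection on the frequencies in $I$.

\begin{Thm}[Rubio de Francia \citep{RdF}]\label{Thm:RdF}
Let $2<q<\infty$ and $1<s<\infty$. For every trigonometric polynomial $F$ with values in a Hilbert space $\mathcal H$, and every family $\mathcal P$ of disjoint intervals,
\[
\Big\|\Big(\sum_{I\in\mathcal P}\|\Pi_IF\|_{\mathcal H}^2\Big)^{1/2}\Big\|_{q,s}\le C_{q,s}\big\|\,\|F\|_{\mathcal H}\big\|_{q,s}.
\]
\end{Thm}

The scalar case with $s=q$ is the theorem of \citep{RdF} in its periodic form. The Hilbert-valued case follows by applying it to Gaussian linear combinations of the coordinates of $F$ and averaging. The Lorentz version then follows by interpolation in $q$. Taking a single interval, we get for finitely supported $a$
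\begin{equation}\label{eq:Riesz}
\|a\one_I\|_*\le C\|a\|_* .
\end{equation}

\section{Tightness results}\label{sec:res}

In all the statements, $X(n)$ is the process (\ref{eq:X}) of order $k\ge2$, and the noise has mean $0$ and variance $1$. We first record what holds with no further assumption on the noise. Both parts are direct applications of standard methods.

\begin{Pro}\label{Pro:finite}\textbf{Finite variance.}
\begin{enumerate}[(a)]
\item If $X(n)$ is power SRD, then (\ref{eq:FCLT}) holds.
\item If $X(n)$ is spectrally SRD, then $Y_N\ConvFDD\sigma B$, that is, the finite-dimensional distributions converge.
\end{enumerate}
\end{Pro}

Our main result is that (a) does not extend beyond $d_k$ to filters with summable covariances, and that (b) cannot be upgraded to weak convergence.

\begin{Thm}\label{Thm:neg}\textbf{Failure of tightness.}
Suppose that $\Psi_k(x)\to\infty$ as $x\to\infty$, and let $d>d_k$. There is a spectrally SRD filter with $|a_i|\le i^{d-1}$ for all $i\ge1$ such that:
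\begin{enumerate}[(a)]
\item $\sum_n|\gamma(n)|<\infty$, $\sigma>0$, and $Y_N\ConvFDD\sigma B$;
\item along a sequence $N_\nu\to\infty$,
\[
\Prob\Big(\sup_{0\le t\le1}|Y_{N_\nu}(t)|>\nu\Big)\ge2^{-k-1},\qquad \nu=1,2,\ldots
\]
\end{enumerate}
In particular, $\{Y_N\}$ is not tight in $D[0,1]$.
\end{Thm}

The hypothesis on the tail is sharp in the following sense.

\begin{Thm}\label{Thm:pos}\textbf{Tightness up to the critical tail.}
Suppose that $\sup_{x\ge2}\Psi_k(x)<\infty$. Then every spectrally SRD process satisfies (\ref{eq:FCLT}), and
\[
\E\max_{m\le N}|S_m|\le C\sqrt N\,\|a\|_*^k,\qquad N\ge1,
\]
where $C$ depends only on $k$ and $\sup\Psi_k$.
\end{Thm}

Together with Proposition \ref{Pro:classes}, the two theorems give the following.

\begin{Cor}\label{Cor}\textbf{The threshold.}
Let $\Prob(|\epsilon_0|>x)\asymp x^{-2}(\log x)^{-\beta}$ as $x\to\infty$, where $\beta>1$. Then (\ref{eq:FCLT}) holds for all spectrally SRD processes of order $k$ if and only if
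\[
\beta\ge1+\frac1k .
\]
In particular, it holds for all processes (\ref{eq:X}) of order $2$ with absolutely summable covariances if and only if $\beta\ge3/2$.
\end{Cor}

\begin{Rem}
Here is a heuristic explanation of the exponent. On the event that $k$ innovations are all at least a fixed power of $x$, their product exceeds $x$ with probability of order $x^{-2}(\log x)^{k-1-k\beta}$. The maximal response of the partial sums to such a cluster can gain a factor $(\log x)^2$ in mean square, as in the Rademacher--Menshov inequality. The logarithms balance when $k\beta=k+1$.
\end{Rem}

\begin{Rem}
The noise in Theorem \ref{Thm:neg} may have $\E[\epsilon_0^2\log^\alpha(2+|\epsilon_0|)]<\infty$ for every $\alpha<1/k$. Part (b) also excludes convergence in the Skorokhod $J_1$ and $M_1$ topologies. By Theorem \ref{Thm:pos}, the same filter satisfies (\ref{eq:FCLT}) when it is driven by Gaussian noise. So for this filter the finite-dimensional limit does not depend on the law of the noise, while tightness does.
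\end{Rem}

\begin{Rem}
Tightness in $D[0,1]^J$ is a componentwise property. Proposition \ref{Pro:finite}(a), whose proof also applies to $k=1$, therefore makes the four side conditions of \citep[Theorem 3.8]{BT13} unnecessary. Theorem \ref{Thm:neg} shows that a side condition is needed again if SRD is taken to mean $\sum_n|\gamma(n)|<\infty$ and $\sigma>0$.
\end{Rem}

\begin{Rem}
For $k\ge3$ we do not know whether Theorem \ref{Thm:pos} extends from spectrally SRD filters to all filters with summable covariances. We also do not treat $d=d_k$ in Theorem \ref{Thm:neg}, or laws for which $\Psi_k$ is unbounded without tending to infinity.
\end{Rem}

\section{Proofs of the tightness results}\label{sec:proof}

\subsection{Finite variance}

\begin{proof}[Proof of Proposition \ref{Pro:finite}]
(a) The difference $\E(X(n)|\mathcal F_0)-\E(X(n)|\mathcal F_{-1})$ consists of the terms of (\ref{eq:X}) with $i_1=n$. For $n\ge1$ its norm is at most
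\[
|a_n|\Big(\sum_{i>n}a_i^2\Big)^{(k-1)/2}=O\big(n^{k(d-1/2)-1/2}\big).
\]
This is summable when $d<d_k$, so Theorem \ref{Thm:Hannan} applies.

(b) Let $a^{(h)}_i=(1-i/h)_+a_i$. The transfer functions of these filters are the Fej\'er means of $A$. Translations act isometrically and continuously on $L^{p,2k}$, so
\begin{equation}\label{eq:Fejer}
\|a^{(h)}\|_*\le\|a\|_*,\qquad \|a-a^{(h)}\|_*\to0\quad\text{as }h\to\infty .
\end{equation}
Each $a^{(h)}$ is finitely supported and satisfies (\ref{eq:FCLT}) by (a). The claim follows from (\ref{eq:sigma}) and the usual triangular approximation argument \citep[Theorem 3.2]{Bil}.
\end{proof}

\subsection{Failure of tightness}

The proof of Theorem \ref{Thm:neg} goes through four lemmas. The first two are deterministic and provide the building blocks of the filter. For finitely supported sequences $b_1,\ldots,b_k$ and $l=(l_2,\ldots,l_k)\in\Z^{k-1}$, set $l_1=0$ and
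\begin{equation}\label{eq:M}
M(l)=\max_{I\ \mathrm{interval}}\Big|\sum_{n\in I}\prod_{j=1}^kb_j(n+l_j)\Big| .
\end{equation}
This measures the largest excursion of the partial sums caused by $k$ innovations in relative position $l$.

\begin{Lem}\label{Lem:block}
For every large integer $T$ there are real sequences $b_1,\ldots,b_k$ supported in $[0,T^3)$ such that $\|b_j\|_*\le1$ and $\sum_lM(l)^2\ge c(\log T)^2$.
\end{Lem}
\begin{proof}
We first construct complex sequences with
\begin{equation}\label{eq:goal}
\|b_j\|_*^{2k}\le CT^{2k}\log T,\qquad \sum_lM(l)^2\ge cT^{2k}(\log T)^3 .
\end{equation}

\emph{Step 1: the sequences.} Let $U=\lceil T\log T\rceil$, $R=U+2T+1$ and $\rho_u=e^{u/T}$. Every integer can be written uniquely as $tR+u$ with $t\in\Z$ and $-U-T\le u\le T$. Let
\[
\phi(t)=2\Big(1-\frac{|t|}{4T}\Big)_+-\Big(1-\frac{|t|}{2T}\Big)_+ .
\]
Then $0\le\phi\le1$, $\phi(t)=1$ for $|t|\le2T$, and $\phi(t)=0$ for $|t|\ge4T$. Put $\mu_1=-(k-1)$ and $\mathcal U_1=[-U,0]$. For $j\ge2$ put $\mu_j=1$ and $\mathcal U_j=[-U-T,T]$. Define
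\[
b_j(tR+u)=\phi(t)\,\rho_u^{1/k}\,e^{\ii\mu_j\rho_ut}\,\one_{\{u\in\mathcal U_j\}} .
\]
All $b_j$ are supported in a common interval of length at most $8TR\le T^3$.

\emph{Step 2: the norms.} The transfer function of $b_j$ is
\[
B_j(\theta)=\sum_{u\in\mathcal U_j}\rho_u^{1/k}e^{\ii u\theta}\,\Phi(R\theta+\mu_j\rho_u),\qquad \Phi(\omega)=\sum_t\phi(t)e^{\ii t\omega}.
\]
As a combination of two Fej\'er kernels, $\Phi$ satisfies $|\Phi(\omega)|\le CT/(1+T^2\,\mathrm{dist}(\omega,2\pi\Z)^2)$.

Let $0<\rho\le e$. The points $R\theta+\mu_j\rho_u$ with $\rho\le\rho_u<2\rho$ are at least $\rho/T$ apart and lie in an interval of length at most $ek$. Their contribution to $|B_j(\theta)|$ is therefore at most
\[
CT\rho^{1/k}\sum_{n\ge0}\frac1{1+n^2\rho^2}\le CT\rho^{1/k-1}.
\]
Now let $0<\rho\le1$, and write $B_j=B_j'+B_j''$, where $B_j'$ collects the terms with $\rho_u\ge\rho$. Summing over dyadic ranges for $B_j'$, and using Parseval's identity for $B_j''$, we get
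\[
\|B_j'\|_{L^\infty}\le CT\rho^{1/k-1},\qquad \|B_j''\|_{L^2}^2\le8T\sum_{u:\,\rho_u<\rho}\rho_u^{2/k}\le CT^2\rho^{2/k}.
\]
By Chebyshev's inequality, for a suitable $C$ the set $\{|B_j|>CT\rho^{1/k-1}\}$ has measure at most $\rho^2$. This means that $B_j^*(x)\le CTx^{-1/p}$. Moreover $\|B_j\|_{L^\infty}\le CT^2$, because $\rho_u\ge e^{-2}/T$ on $\mathcal U_j$. Splitting the integral at $x=T^{-2k}$ gives
\[
\int_0^1B_j^*(x)^{2k}x^{k-2}dx\le CT^{4k}T^{-2k}+CT^{2k}\int_{T^{-2k}}^1\frac{dx}x\le CT^{2k}\log T .
\]
This is the first part of (\ref{eq:goal}).

\emph{Step 3: shifts with a large excursion.} For $j\ge2$, take $l_j=\tau_jR+v_j$ with integers $|\tau_j|,|v_j|\le T$. Distinct choices give distinct $l$, since $R>2T$. Set
\[
y_j=e^{v_j/T},\qquad x=\sum_{j=2}^k(y_j-1),\qquad z=\sum_{j=2}^ky_j\tau_j .
\]
For $|t|\le T$ and $-U\le u\le0$, we have the exact formula
\begin{equation}\label{eq:product}
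\prod_{j=1}^kb_j(tR+u+l_j)=(y_2\cdots y_k)^{1/k}\,\rho_u\,e^{\ii\rho_u(tx+z)},
\end{equation}
and $(y_2\cdots y_k)^{1/k}\ge e^{-1}$. For the other $u\in[-U-T,T]$ the product vanishes, because its first factor does.

For $w>0$, the function $u\mapsto e^{u/T}\sin(e^{u/T}w)$ has total variation at most $1+w$ on $(-\infty,0]$. Also $T\rho_{-U}\le1$. Comparing a sum with an integral, we obtain
\begin{equation}\label{eq:kernel}
\sum_{u=-U}^0\rho_u\sin(\rho_uw)=T\int_0^1\sin(\rho w)\,d\rho+O(1+w)=T\,\frac{1-\cos w}{w}+O(1+w).
\end{equation}
Suppose now that
\begin{equation}\label{eq:good}
T^{-1/2}\le x\le T^{-1/4},\qquad |z|\le xT/2 .
\end{equation}
The interval $J=\{t\in\Z:0<tx+z\le T^{1/4}\}$ is then contained in $[-T,T]$. The function $(1-\cos w)/w$ is nonnegative for $w>0$. It is at least $1/w$ on each interval $[\pi/2,3\pi/2]+2\pi n$, $n\ge0$, and each of these contains at least $1/x$ points of $x\Z+z$. Hence
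\[
\sum_{t\in J}\frac{1-\cos(tx+z)}{tx+z}\ge\frac{c\log T}x .
\]
The error terms in (\ref{eq:kernel}) add up to $O(T^{1/2}/x)$ over $t\in J$. In (\ref{eq:M}), take the interval $I=\{tR+u:t\in J,\ -U-T\le u\le T\}$ and keep only the imaginary part of (\ref{eq:product}). We find that (\ref{eq:good}) implies
\begin{equation}\label{eq:Mlarge}
M(l)\ge\frac{cT\log T}x .
\end{equation}

\emph{Step 4: counting the shifts.} For $3\le j\le k$, choose any $|v_j|,|\tau_j|\le T/(10k)$. There are at least $cT^{2k-4}$ choices, and each gives
\[
\Big|\sum_{j\ge3}(y_j-1)\Big|\le\frac15,\qquad\Big|\sum_{j\ge3}y_j\tau_j\Big|\le\frac T5 .
\]
(For $k=2$ there is one, empty, choice.) There are at least $c\log T$ integers $s$ for which $[2^{-s},2^{1-s})$ is contained in $[T^{-1/2},T^{-1/4}]$. Fix one of them.

The condition $x\in[2^{-s},2^{1-s})$ asks that $y_2$ lie in a certain subinterval of $[4/5,3/2]$ of length $2^{-s}$. It holds for at least $c2^{-s}T$ values of $v_2\in[-T,T]$. For each of these, the condition $|z|\le xT/2$ asks that $\tau_2$ lie in a certain subinterval of $[-T,T]$ of length $xT/y_2$. It holds for at least $c2^{-s}T$ values of $\tau_2$. By (\ref{eq:Mlarge}),
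\[
\sum_lM(l)^2\ge cT^{2k-4}\sum_s(2^{-s}T)^2(2^sT\log T)^2\ge cT^{2k}(\log T)^3 .
\]
This completes the proof of (\ref{eq:goal}).

Finally, $(\sum_lM(l)^2)^{1/2}$ is subadditive in each $b_j$. We can thus replace each $b_j$ by its real or its imaginary part so that this quantity decreases by a factor of at most $2^k$. The norms $\|b_j\|_*$ do not increase. Divide each sequence by $CT(\log T)^{1/(2k)}$, and apply a common shift.
\end{proof}

The next lemma uses a scale invariance to make the coefficients small.

\begin{Lem}\label{Lem:dilate}
Let $d_k<d<1/2$. There are arbitrarily large integers $L$ and real sequences $b_1,\ldots,b_k$ supported in $[0,L)$ such that
\[
\|b_j\|_*\le1,\qquad \max_n|b_j(n)|\le L^{d-1},\qquad \sum_lM(l)^2\ge c(\log L)^2 .
\]
\end{Lem}
\begin{proof}
Take $b_j$ from Lemma \ref{Lem:block}. For an integer $\Lambda\ge1$ define
\[
\tilde b_j(2\Lambda n+u)=\Lambda^{1/p-1}\,b_j(n)\,\one_{\{u<\Lambda\}},\qquad n\in\Z,\quad 0\le u<2\Lambda .
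\]
The operator $F(\theta)\mapsto F(2\Lambda\theta)\sum_{u=0}^{\Lambda-1}e^{\ii u\theta}$ has norm $\Lambda^{1/2}$ on $L^2$ and norm at most $\Lambda$ on $L^\infty$. By interpolation, its norm on $L^{p,2k}$ is at most $C\Lambda^{1-1/p}$. Hence $\|\tilde b_j\|_*\le C$.

Let $\tilde M$ be the quantity (\ref{eq:M}) for the new sequences. Take $\tilde l_j=2\Lambda l_j+u_j$ with $0\le u_j\le\Lambda/2$ for $j\ge2$, and $\tilde l_1=u_1=0$. Since $k/p-k=-(k+1)/2$,
\[
\sum_{u=0}^{2\Lambda-1}\prod_{j=1}^k\tilde b_j(2\Lambda n+u+\tilde l_j)=\big(\Lambda-\max_ju_j\big)\,\Lambda^{-(k+1)/2}\prod_{j=1}^kb_j(n+l_j).
\]
Thus $\tilde M(\tilde l)\ge\frac12\Lambda^{-(k-1)/2}M(l)$. There are at least $(\Lambda/2)^{k-1}$ choices of $(u_2,\ldots,u_k)$, so $\sum\tilde M^2\ge2^{-k-1}\sum M^2$.

Fix a positive integer $g$ with $g(d-d_k)>3(1-d)$, and take $\Lambda=T^g$ and $L=2T^{g+3}$. Then $\tilde b_j$ is supported in $[0,L)$, and $|\tilde b_j(n)|\le CT^{g(d_k-1)}\le L^{d-1}$ for large $T$. As $\log L\le C\log T$, it remains to divide each $\tilde b_j$ by a constant.
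\end{proof}

We turn to the noise. Let $\{\epsilon_i'\}$ be an independent copy of $\{\epsilon_i\}$, and set
\[
\zeta_i=\frac{|\epsilon_i-\epsilon_i'|}2,\qquad \psi(L)=\inf_{x\ge L}x^2(\log x)^{1+1/k}\,\Prob(\zeta_0>x).
\]
Since $\Prob(|\epsilon_0'|\le2)\ge3/4$, we have $\Prob(\zeta_0>x)\ge\frac34\Prob(|\epsilon_0|>2x+2)$. So the hypothesis of Theorem \ref{Thm:neg} gives $\psi(L)\to\infty$.

\begin{Lem}\label{Lem:product}
For $L\ge2$ and $y\ge L^{2k}$,
\[
\Prob\Big(\min_{1\le j\le k}\zeta_j>L,\ \zeta_1\cdots\zeta_k>y\Big)\ge\frac{c\,\psi(L)^k}{y^2(\log y)^2}.
\]
\end{Lem}
\begin{proof}
Let $w=\psi(L)(\log y)^{-1-1/k}$. Then $\Prob(\zeta_0>x)\ge w/x^2$ for $L\le x\le y$. So $\zeta_0$ stochastically dominates a nonnegative variable whose tail function equals $w/L^2$ on $[0,L)$, $w/x^2$ on $[L,y)$, and $0$ on $[y,\infty)$. The event is increasing, so we may replace the $\zeta_j$ by independent copies of this variable, which has density $2wx^{-3}$ on $(L,y)$.

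If $x_1,\ldots,x_{k-1}\in(L,y^{1/k})$, then $y/(x_1\cdots x_{k-1})\in(L,y)$. The probability is therefore at least
\[
\int_{(L,y^{1/k})^{k-1}}\frac{w\,(x_1\cdots x_{k-1})^2}{y^2}\prod_{j=1}^{k-1}\frac{2w\,dx_j}{x_j^3}
=\frac{w^k}{y^2}\Big(2\log\frac{y^{1/k}}L\Big)^{k-1}\ge\frac{w^k}{y^2}\Big(\frac{\log y}k\Big)^{k-1}.
\]
It remains to note that $w^k=\psi(L)^k(\log y)^{-k-1}$.
\end{proof}

The last lemma shows that one family of blocks in the filter forces large excursions, whatever the other coefficients are.

\begin{Lem}\label{Lem:excursion}
Let $L$ and $b_1,\ldots,b_k$ be as in Lemma \ref{Lem:dilate}, with $L$ larger than a constant. Let $0<\alpha\le1$ and $\lambda\ge1$ satisfy $2\lambda\alpha^{-k}\le L$. Suppose that the filter $a$ satisfies
\begin{equation}\label{eq:embed}
a_{3jL+n}=\alpha b_j(n),\qquad -L<n<2L,\quad j=1,\ldots,k .
\end{equation}
Then there is $N\ge L$ such that
\[
\Prob\Big(\max_{m\le N}|S_m|>\lambda\sqrt N\Big)\ge2^{-k}\Big(1-\exp\big(-c\,\psi(L)^k\alpha^{2k}\lambda^{-2}\big)\Big).
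\]
\end{Lem}
\begin{proof}
Put $H=(3k+3)L$, $G=L^{4k+2}$ and $N=(G+1)H$. We regard $\mathbf S=(S_m)_{0\le m\le N}$ as a vector with the maximum norm $\|\cdot\|_\infty$. It can be written as
\[
\mathbf S=\sum_{F\subset[1,N],\ |F|\le k}\mathbf x_F\prod_{i\in F}\epsilon_i ,
\]
where the vectors $\mathbf x_F$ depend only on $\{\epsilon_i,\ i\le0\}$. For $|F|=k$ they are deterministic, with coordinates $x_F(m)=\sum_{n=1}^m\prod_{i\in F}a_{n-i}$.

\emph{Step 1: one large term is enough.} We claim that
\begin{equation}\label{eq:oneterm}
\Prob\big(\|\mathbf S\|_\infty>\lambda\sqrt N\big)\ge2^{-k}\,\Prob\Big(\max_{|F|=k}\|\mathbf x_F\|_\infty\prod_{i\in F}\zeta_i>\lambda\sqrt N\Big).
\end{equation}
This is a symmetrization argument of the kind used in decoupling theory \citep{dlPG}. Take independent random signs $\eta_1,\ldots,\eta_N$, independent of everything else, and replace $\epsilon_i$ by
\[
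\frac{\epsilon_i+\epsilon_i'}2+\eta_i\,\frac{\epsilon_i-\epsilon_i'}2,\qquad 1\le i\le N.
\]
The resulting vector $\mathbf S^\eta$ has the law of $\mathbf S$. Given $\epsilon$ and $\epsilon'$, it is a multi-affine polynomial in $\eta$ of degree at most $k$. For $|F|=k$, the coefficient of $\prod_{i\in F}\eta_i$ has norm $\|\mathbf x_F\|_\infty\prod_{i\in F}\zeta_i$. For any values of the signs outside $F$, this coefficient is the average of $\mathbf S^\eta\prod_{i\in F}\eta_i$ over the $2^k$ sign patterns on $F$. So for at least one pattern, $\|\mathbf S^\eta\|_\infty$ is at least the norm of the coefficient. Taking a maximizing $F$ proves (\ref{eq:oneterm}).

\emph{Step 2: sets with a large coefficient.} Let $\mathcal L=\{l:M(l)\ge L^{-k}\}$. We have $M(l)\le L$ for all $l$, and $M(l)=0$ unless all $|l_j|<L$. The shifts outside $\mathcal L$ thus contribute at most $1$ to $\sum M^2$, and
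\begin{equation}\label{eq:sumL}
\sum_{l\in\mathcal L}M(l)^2\ge c(\log L)^2 .
\end{equation}
For $1\le g\le G$, $\tau\in[gH,gH+L)$ and $l\in\mathcal L$, let
\[
F(\tau,l)=\{\tau-3jL-l_j:\ j=1,\ldots,k\}\subset W_g:=((g-1)H,gH].
\]
The listed elements decrease strictly with $j$. So this set has $k$ elements, and it determines $(\tau,l)$. By (\ref{eq:embed}), for $0\le n<L$,
\[
\prod_{i\in F(\tau,l)}a_{\tau+n-i}=\alpha^k\prod_{j=1}^kb_j(n+l_j).
\]
The interval in (\ref{eq:M}) can be taken inside $[0,L)$, and $[\tau,\tau+L)\subset[1,N]$. Hence $m\mapsto x_{F(\tau,l)}(m)$ has an increment of size $\alpha^kM(l)$, and $\|\mathbf x_{F(\tau,l)}\|_\infty\ge\alpha^kM(l)/2$.

\emph{Step 3: some such set carries large innovations.} Let $y_l=2\lambda\sqrt N/(\alpha^kM(l))$. For large $L$ we have $L^{2k+1}\le\sqrt N\le L^{2k+2}$, and so $L^{2k}\le y_l\le L^{5k}$ for $l\in\mathcal L$. Consider the events
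\[
\mathcal E_g(\tau,l)=\Big\{\{i\in W_g:\zeta_i>L\}=F(\tau,l),\quad\prod_{i\in F(\tau,l)}\zeta_i>y_l\Big\}.
\]
Each of them implies the event on the right-hand side of (\ref{eq:oneterm}). For fixed $g$ they are disjoint. The probability that $\zeta_i\le L$ for all $i\in W_g\setminus F(\tau,l)$ is at least $1-H/L^2\ge1/2$. By Lemma \ref{Lem:product} and (\ref{eq:sumL}),
\[
\Prob\Big(\bigcup_{\tau,l}\mathcal E_g(\tau,l)\Big)\ge cL\sum_{l\in\mathcal L}\frac{\psi(L)^k\alpha^{2k}M(l)^2}{\lambda^2N(\log L)^2}\ge\frac{c\,\psi(L)^k\alpha^{2k}}{\lambda^2G}.
\]
These unions are independent for $g=1,\ldots,G$, because the windows $W_g$ are disjoint. At least one of them occurs with probability at least $1-\exp(-c\,\psi(L)^k\alpha^{2k}\lambda^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:neg}]
We may assume that $d<1/2$. Let $a^0=k^{-1}\one_{[1,k]}$. This filter generates the uncorrelated sequence $k^{-k}\epsilon_{n-1}\cdots\epsilon_{n-k}$, so $\sigma(a^0)>0$. By (\ref{eq:sigma}), we can fix $0<\delta\le1/(3k+1)$ such that $\|a-a^0\|_*\le k\delta$ implies $\sigma(a)>0$.

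Put $\alpha_\nu=\delta2^{-\nu}$. Choose successively $L_\nu$ and $b_1^\nu,\ldots,b_k^\nu$ from Lemma \ref{Lem:dilate}, with $L_1\ge k$ and $L_{\nu+1}\ge(3k+2)L_\nu$. Since $\psi(L)\to\infty$, we can take $L_\nu$ so large that the numerical hypotheses of Lemma \ref{Lem:excursion} hold with $\alpha=\alpha_\nu$ and $\lambda=\nu$, and that the exponential in its conclusion is at most $1/2$. Define
\[
a_i=a_i^0+\sum_{\nu\ge1}\alpha_\nu\sum_{j=1}^kb_j^\nu(i-3jL_\nu).
\]
Then $\|a-a^0\|_*\le k\delta$. So $a$ is spectrally SRD and $\sigma>0$, and part (a) follows from Propositions \ref{Pro:classes} and \ref{Pro:finite}.

The intervals $(2L_\nu,(3k+2)L_\nu)$ are disjoint from each other and from $[1,k]$. Hence (\ref{eq:embed}) holds for every $\nu$, and Lemma \ref{Lem:excursion} gives part (b).

Finally, $|a_i|=1/k\le i^{d-1}$ for $1\le i\le k$. On the support of the $\nu$-th term we have $i<(3k+1)L_\nu$, so there $|a_i|\le\delta L_\nu^{d-1}\le i^{d-1}$.
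\end{proof}

\subsection{Tightness up to the critical tail}

We begin with a chaining bound for linear forms. The logarithm in it multiplies only the weak $L^2$ norm of the noise, and this is what lets us reach the critical tail. For finitely supported real sequences $f_0=0,f_1,\ldots,f_N$, let
\begin{equation}\label{eq:V}
V(m)=\max_{0=m_0<\ldots<m_h=m}\ \sum_{e=1}^h\|f_{m_e}-f_{m_{e-1}}\|_{\ell^2}^2,\qquad V=V(N),
\end{equation}
where the maximum is also over $h$, and $V(0)=0$.

\begin{Lem}\label{Lem:chain}
Let $\{\xi_i\}$ be i.i.d.\ and symmetric, with $\E\xi_0^2\le1$ and $\Prob(|\xi_0|>x)\le\kappa^2/x^2$ for all $x>0$. Then
\[
\E\max_{m\le N}|\langle f_m,\xi\rangle|\le C\sqrt V\,\big(1+\kappa\log(2N)\big).
\]
If in addition $|\xi_0|\le K$, where $K\ge2$, then $\log(2N)$ may be replaced by $\log K$. The constant $C$ is absolute.
\end{Lem}
\begin{proof}
Assume that $V=1$, and let $v(m)=(V(m)+m/N)/3\in[0,1)$. For $m'<m$,
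\[
\|f_m-f_{m'}\|_{\ell^2}^2\le V(m)-V(m')\le3\big(v(m)-v(m')\big),\qquad v(m)-v(m')\ge\frac1{3N}.
\]
Let $\pi_j(m)$ be the smallest $m'$ with $[2^jv(m')]=[2^jv(m)]$. Then $\pi_0(m)=0$, and $\pi_j(m)=m$ once $2^j\ge3N$. For $j\ge1$, let $\Delta_j$ be the set of vectors $f_{\pi_j(m)}-f_{\pi_{j-1}(m)}$, $m\le N$. It has at most $2^j$ elements, each of squared norm at most $6\cdot2^{-j}$. We have
\begin{equation}\label{eq:chain}
\max_{m\le N}|\langle f_m,\xi\rangle|\le\sum_{1\le j\le\log_2(6N)}\ \max_{f\in\Delta_j}|\langle f,\xi\rangle| .
\end{equation}

Fix $j$ and let $g_i=(\sum_{f\in\Delta_j}f(i)^2)^{1/2}$, so that $\sum_ig_i^2\le6$. Indices with $g_i=0$ play no role. Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'=\xi_i\one_{\{|\xi_i|\le\kappa/g_i\}}$. Integrating the tail bound gives $\E|\xi_i''|\le2\kappa g_i$ and $\E(\xi_i')^4\le2\kappa^4/g_i^2$. Therefore
\[
\E\max_{f\in\Delta_j}|\langle f,\xi''\rangle|\le\sum_ig_i\,\E|\xi_i''|\le12\kappa
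\]
and, since the $\xi_i'$ are independent and symmetric,
\[
\sum_{f\in\Delta_j}\E\langle f,\xi'\rangle^4\le3\sum_{f\in\Delta_j}\|f\|_{\ell^2}^4+\sum_ig_i^4\,\E(\xi_i')^4\le108\cdot2^{-j}+12\kappa^4 .
\]
So the $j$-th term of (\ref{eq:chain}) has expectation at most $C(2^{-j/4}+\kappa)$. This proves the first claim.

If $|\xi_0|\le K$, then $\E\langle f,\xi\rangle^4\le3K^2\|f\|_{\ell^2}^4$. The expectation of the $j$-th term is then also at most $C(K^22^{-j})^{1/4}$. Using this bound for $j>2\log_2K$ proves the second claim.
\end{proof}

In the next two lemmas, $a^1,\ldots,a^k$ are finitely supported filters with $\|a^j\|_*\le1$. The sequences $\xi^1,\ldots,\xi^k$ are independent, and $\xi^j=\{\xi_i^j\}$ is i.i.d.\ and symmetric with variance $s_j^2\le1$. We consider the decoupled sums
\begin{equation}\label{eq:D}
D(I)=\sum_{n\in I}\prod_{j=1}^kZ_j(n),\qquad Z_j(n)=\sum_ia^j_{n-i}\xi_i^j,\qquad D_m=D([1,m]).
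\end{equation}
With $Z=Z_1\cdots Z_{k-1}$, we can write
\[
D_m=\langle f_m,\xi^k\rangle,\qquad f_m(i)=\sum_{n=1}^mZ(n)a^k_{n-i},
\]
where the $f_m$ are independent of $\xi^k$. The constants in both lemmas depend only on $k$.

\begin{Lem}\label{Lem:variation}
For these $f_m$, the variation (\ref{eq:V}) satisfies $\E V\le CN\prod_{j<k}s_j^2$.
\end{Lem}
\begin{proof}
Let $F(\theta)=\sum_{n=1}^NZ(n)e^{\ii n\theta}$, and let $A_k$ be the transfer function of $a^k$. For $I=(m',m]$, Parseval's identity gives $\|f_m-f_{m'}\|_{\ell^2}^2=\int|\Pi_IF|^2|A_k|^2$.

List the finitely many partitions of $[1,N]$ into intervals as $\mathcal P_1,\mathcal P_2,\ldots$. Let $\Omega_h$ be the event that $\mathcal P_h$ is the first one to attain $V$. Then
\begin{equation}\label{eq:EV}
\E V=\int\Gamma\,|A_k|^2\le C\|\Gamma\|_{k,k'}\big\||A_k|^2\big\|_{k',k}\le C\|\Gamma\|_{k,k'},
\end{equation}
where
\[
\Gamma(\theta)=\sum_h\sum_{I\in\mathcal P_h}\E\big[\one_{\Omega_h}|\Pi_IF(\theta)|^2\big].
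\]
To deal with the randomness of the partition, we move each $\mathcal P_h$ to its own range of frequencies. Consider the trigonometric polynomial
\[
\tilde F(\theta)=\sum_h\one_{\Omega_h}e^{\ii hN\theta}F(\theta)
\]
with values in $\mathcal H=L^2(\Omega)$. The intervals $I+hN$, $I\in\mathcal P_h$, are deterministic and pairwise disjoint. Moreover,
\[
\sum_h\sum_{I\in\mathcal P_h}\|\Pi_{I+hN}\tilde F(\theta)\|_{\mathcal H}^2=\Gamma(\theta),\qquad\|\tilde F(\theta)\|_{\mathcal H}^2=\E|F(\theta)|^2=:\Gamma_0(\theta).
\]
Theorem \ref{Thm:RdF} with $(q,s)=(2k,2k')$, followed by (\ref{eq:HL}), gives
\[
\|\Gamma\|_{k,k'}\le C\|\Gamma_0\|_{k,k'}\le C\|\hat\Gamma_0\|_{\ell^{k'}} .
\]
Now $\hat\Gamma_0(n)=(N-|n|)_+\prod_{j<k}s_j^2r_j(n)$. By H\"older's inequality and (\ref{eq:r}), its $\ell^{k'}$ norm is at most $CN\prod_{j<k}s_j^2$. In view of (\ref{eq:EV}), the lemma follows.
\end{proof}

The next lemma handles innovations of moderate size. It uses Lindeberg's replacement method with influences, as in \citep{MOO}.

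\begin{Lem}\label{Lem:bounded}
If $|\xi_i^j|\le K$ for all $i$ and $j$, where $1\le K\le N^{1/(4k)}$, then $\E\max_{m\le N}|D_m|\le C\sqrt N$.
\end{Lem}
\begin{proof}
Fix an interval $I$, and write $D(I)=\sum h(i_1,\ldots,i_k)\xi^1_{i_1}\cdots\xi^k_{i_k}$. Let $\mathrm{Inf}_{j,i}$ be the sum of $h^2$ over the indices with $i_j=i$. As in (\ref{eq:L2}), $\sum_i\mathrm{Inf}_{j,i}=\sum h^2\le C|I|$. If $\tilde r$ is the autocovariance associated with the truncated filter $a^j\one_{I-i}$, then
\[
\mathrm{Inf}_{j,i}=\sum_n\tilde r(n)\prod_{j'\ne j}r_{j'}(n)\le C
\]
by H\"older's inequality, (\ref{eq:r}) and (\ref{eq:Riesz}).

We replace $\xi^1,\ldots,\xi^k$, one sequence at a time, by Gaussian sequences with the same variances. At step $j$ the form is $\sum_i\xi_i^jR_i$, with $\{R_i\}$ independent of $\xi^j$. Its conditional fourth moment is
\[
3s_j^4\Big(\sum_iR_i^2\Big)^2+\big(\E(\xi_0^j)^4-3s_j^4\big)\sum_iR_i^4 .
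\]
So the replacement lowers the fourth moment by at most $K^2\sum_i\E R_i^4$.

Each of the original or Gaussian sequences satisfies $\E\langle f,\xi\rangle^4\le3K^2\|f\|_{\ell^2}^4$. Applying this $k-1$ times, together with Minkowski's inequality, gives $\E R_i^4\le(3K^2)^{k-1}\mathrm{Inf}_{j,i}^2$. In the same way, the final Gaussian form has fourth moment at most $3^k(\sum h^2)^2$. Altogether,
\[
\E D(I)^4\le C\big(|I|^2+K^{2k}|I|\big)\le C\big(|I|^2+\sqrt N\,|I|\big).
\]
Each $[1,m]$ is a disjoint union of dyadic intervals of distinct lengths, and $[1,N]$ contains at most $N2^{-e}$ dyadic intervals of length $2^e$. Hence
\[
\E\max_{m\le N}|D_m|\le C\sum_{e\ge0:\ 2^e\le N}\big(N2^e+N^{3/2}\big)^{1/4}\le C\sqrt N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:pos}]
We prove the multilinear inequality
\begin{equation}\label{eq:max}
\E\max_{m\le N}|Q_m(a^1,\ldots,a^k)|\le C\sqrt N\prod_{j=1}^k\|a^j\|_* ,
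\end{equation}
which contains the maximal inequality of the theorem. By (\ref{eq:L2}) and (\ref{eq:Fejer}), we may assume that the filters are finitely supported, that $\|a^j\|_*\le1$, and that $N\ge2^{4k}$.

\emph{Step 1: decoupling.} This step is standard \citep{dlPG}. Give the indices $i$ independent colors $\chi(i)$, uniform on $\{1,\ldots,k\}$. Then $k^{-k}Q_m$ is the average over $\chi$ of
\[
\sum_{n=1}^m\prod_{j=1}^k\ \sum_{i:\,\chi(i)=j}a^j_{n-i}\epsilon_i .
\]
Let $\epsilon^1,\ldots,\epsilon^k$ be independent copies of the noise, and form the sums (\ref{eq:D}) with them. For fixed $\chi$, the displayed process has the law of the conditional expectation of these sums given $\{\epsilon_i^j:\chi(i)=j\}$. We apply Jensen's inequality, and then symmetrize each $\epsilon^j$, again by Jensen's inequality. This yields
\[
\E\max_{m\le N}|Q_m|\le(2k)^k\,\E\max_{m\le N}|D_m| ,
\]
where all $\xi_i^j$ in (\ref{eq:D}) have the law of $\xi=(\epsilon_0-\epsilon_0')/2$. We have $\E\xi^2\le1$ and
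\begin{equation}\label{eq:tail}
\Prob(|\xi|>x)\le2\Prob(|\epsilon_0|>x)\le Cx^{-2}(\log x)^{-1-1/k},\qquad x\ge2 .
\end{equation}

\emph{Step 2: splitting the noise by size.} Let $K_q=2^{2^q}$, and define $\bar q\ge1$ by $K_{\bar q-1}\le N^{1/(4k)}<K_{\bar q}$. Then $\log(2N)\le C2^{\bar q}$. Write $\xi=\sum_{q=0}^{\bar q}\xi^{(q)}$, where
\[
\xi^{(0)}=\xi\one_{\{|\xi|\le K_0\}},\qquad\xi^{(q)}=\xi\one_{\{K_{q-1}<|\xi|\le K_q\}}\quad(0<q<\bar q),\qquad\xi^{(\bar q)}=\xi\one_{\{|\xi|>K_{\bar q-1}\}} .
\]
These variables are symmetric, with variance at most $1$. By (\ref{eq:tail}), for $0\le q\le\bar q$,
\begin{equation}\label{eq:levels}
\E(\xi^{(q)})^2\le C2^{-q/k},\qquad\kappa_q^2:=\sup_{x>0}x^2\,\Prob(|\xi^{(q)}|>x)\le C2^{-q(1+1/k)} .
\end{equation}
Accordingly $D_m=\sum_{\mathbf q}D_m^{\mathbf q}$, where $\mathbf q=(q_1,\ldots,q_k)$ and the $j$-th factor of $D^{\mathbf q}_m$ uses the piece $q_j$ of the noise. The terms with $\max_jq_j<\bar q$ add up to the decoupled sum built from $\xi\one_{\{|\xi|\le K_{\bar q-1}\}}$. By Lemma \ref{Lem:bounded}, its expected maximum is at most $C\sqrt N$.

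\emph{Step 3: the terms with a large innovation.} Let $\max_jq_j=\bar q$ and $q=\min_jq_j$. The factors in (\ref{eq:D}) play symmetric roles, so we may relabel them to have $q_k=q$. Condition on the first $k-1$ sequences and apply Lemma \ref{Lem:chain} to the last one. We use its second form with $K=K_q$ if $q<\bar q$, and its first form if $q=\bar q$. In both cases the logarithm is at most $C2^q$, and by (\ref{eq:levels}),
\[
1+\kappa_q2^q\le C2^{q(k-1)/(2k)}.
\]
Lemma \ref{Lem:variation} and (\ref{eq:levels}) now give
\[
\E\max_{m\le N}|D_m^{\mathbf q}|\le C\sqrt N\,2^{q(k-1)/(2k)}\prod_{j<k}2^{-q_j/(2k)}=C\sqrt N\prod_{j=1}^k2^{-(q_j-q)/(2k)} .
\]
The last expression does not depend on the labeling. A vector $\mathbf q$ with maximum $\bar q$ is determined by the nonnegative integers $q_j-q$, $j=1,\ldots,k$. The sum of these bounds over all such $\mathbf q$ is therefore at most $C\sqrt N\,(1-2^{-1/(2k)})^{-k}$. This proves (\ref{eq:max}).

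\emph{Step 4: weak convergence.} Let $Y_N^{(h)}$ be the normalized partial sum process of the filter $a^{(h)}$ in (\ref{eq:Fejer}). By (\ref{eq:max}) and multilinearity,
\[
\sup_N\ \E\sup_{0\le t\le1}\big|Y_N(t)-Y_N^{(h)}(t)\big|\le C\|a-a^{(h)}\|_*\|a\|_*^{k-1}\to0\quad\text{as }h\to\infty .
\]
For each $h$, $Y_N^{(h)}\Rightarrow\sigma(a^{(h)})B$ by Proposition \ref{Pro:finite}(a). Also $\sigma(a^{(h)})\to\sigma(a)$ by (\ref{eq:sigma}). The triangular approximation argument then gives (\ref{eq:FCLT}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT13} S. Bai and M. S. Taqqu. Multivariate limits of multilinear polynomial-form processes with long memory. \emph{Statist. Probab. Lett.} 83 (2013), 2473--2485. Numbering as in arXiv:1304.5209.

\bibitem{BT14} S. Bai and M. S. Taqqu. Generalized Hermite processes, discrete chaos and limit theorems. \emph{Stochastic Process. Appl.} 124 (2014), 1710--1739. Numbering as in arXiv:1309.3241.

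\bibitem{BH} S. Ben Hariz. A functional Breuer--Major theorem under finite variance, with application to the $R/S$ test for long memory. arXiv:2611.26793, 2026.

\bibitem{BS} C. Bennett and R. Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.

\bibitem{Bil} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd edition. Wiley, 1999.

\bibitem{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13 (1983), 425--441.

\bibitem{DMV} J. Dedecker, F. Merlev\`ede and D. Voln\'y. On the weak invariance principle for non-adapted sequences under projective criteria. \emph{J. Theoret. Probab.} 20 (2007), 971--1004.

\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{Dem} C. Demeter. Singular integrals along $N$ directions in $\mathbb R^2$. \emph{Proc. Amer. Math. Soc.} 138 (2010), 4433--4442.

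\bibitem{Han} E. J. Hannan. The central limit theorem for time series regression. \emph{Stochastic Process. Appl.} 9 (1979), 281--289.

\bibitem{Kar} G. A. Karagulyan. On Weyl multipliers of the rearranged trigonometric system. \emph{Sb. Math.} 211 (2020). arXiv:2004.01003.

\bibitem{MPZ} P. Mansanarez, G. Poly and G. Zheng. Breuer--Major--Donsker invariance principle. arXiv:2607.11469, 2026.

\bibitem{MP} F. Merlev\`ede and M. Peligrad. On the weak invariance principle for stationary sequences under projective criteria. \emph{J. Theoret. Probab.} 19 (2006), 647--689.

\bibitem{MZ} D. Milesis and G. Zheng. $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer--Major--Donsker principles. arXiv:2610.09404, 2026.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171 (2010), 295--341.

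\bibitem{NN} I. Nourdin and D. Nualart. The functional Breuer--Major theorem. \emph{Probab. Theory Related Fields} 176 (2020), 203--218.

\bibitem{RdF} J. L. Rubio de Francia. A Littlewood--Paley inequality for arbitrary intervals. \emph{Rev. Mat. Iberoamericana} 1 (1985), no.~2, 1--14.

\bibitem{WW} W. B. Wu and M. Woodroofe. Martingale approximations for sums of stationary processes. \emph{Ann. Probab.} 32 (2004), 1674--1690.

\end{thebibliography}

\end{document}
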